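# A GLOBALLY CONVERGENT JACOBI-TYPE METHOD FOR EXACT NON-ORTHOGONAL JOINT DIAGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ real symmetric $m\times m$ matrices that have no common null vector and can be diagonalised exactly by one congruence. Shen and Hüper showed that their block Jacobi-type methods converge quadratically if the joint diagonaliser is unique and the initial guess is close to it. We construct a deterministic Jacobi-type method, with the same order of work per sweep, that needs neither assumption and applies to indefinite matrices. In exact arithmetic, it converges to a joint diagonaliser from every non-singular initial guess. The convergence becomes quadratic after a number of sweeps that is polynomial in $m$, in the inverse of a spectral gap and in the logarithm of a condition number, and is independent of $n$. An example shows that the original methods have no such global guarantee.

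***Index Terms***— Non-orthogonal joint diagonalisation (NoJD), Jacobi-type method, norm reduction, global convergence, quadratic convergence.

## 1. INTRODUCTION

Many procedures for blind source separation look for one congruence that makes several symmetric matrices diagonal. If the congruence is not required to be orthogonal, the task is called non-orthogonal joint diagonalisation (NoJD), and it is called exact if a solution exists. Jacobi-type methods, which transform two columns at a time, are among the standard tools for it [15, 17].

Shen and Hüper [16, Theorem 1] proved local quadratic convergence of block Jacobi-type methods for the off-norm and log-likelihood functions, assuming an exact problem with a unique solution. A version with Newton steps is treated in [10]. The global analyses in [13, 14] concern convergence to stationary points, which need not be diagonalisers. Global convergence to diagonal form is known for definite pairs of matrices [6, 19], and indefinite pairs are studied in [18]. Exact problems can also be solved in other ways, by first reducing them to commuting matrices [11] or through the generalised eigenvalue problem of two random linear combinations [7]. He and Kressner [7] remark, however, that they know of no optimisation-based NoJD method that is guaranteed to reach a global minimum.

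This work provides a Jacobi-type method with such a guarantee for every exact problem without a common null vector. It converges from every non-singular initial guess, it enters its quadratic phase after polynomially many sweeps in the parameter (8) below, and it requires neither uniqueness nor definiteness. To our knowledge, no Jacobi-type NoJD method was known to have these properties. The steps differ from those of [16], and Section 4 shows that some change is unavoidable.

Several ingredients are borrowed. Norm reduction goes back to Eberlein [4], and its convexity is the basis of Kempf–Ness theory and of scaling algorithms [9, 3]. Givens and hyperbolic rotations were combined for NoJD in [17]. Proximal Jacobi steps appear in [13], and damping proportional to the residual is known from Levenberg–Marquardt methods [5]. Closest to our rotations is the work of Li, Lu and Yu [12], who treat commuting and almost commuting matrices one vector at a time. They show that, for commuting matrices, the cost of one vector has no spurious local minima [12, Proposition 2.2]. Our Lemma 2 is a quantitative and perturbed form of that fact, with a direction of negative curvature that can be read off one row. The main new step is to show that all these minimisations can be interleaved in a fixed cycle, none of them being completed, with a polynomial global bound and a quadratic final rate.

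Section 2 fixes the setting and notation. Section 3 analyses the cost functions, states the algorithm and proves the main result, Theorem 1. Each statement there follows the argument that proves it. Section 4 gives the example.

## 2. MATHEMATICAL PRELIMINARIES

Let $m\ge2$ and
$$C_i=A\Lambda_iA^\top,\qquad \Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{im}),\qquad i=1,\dots,n,\tag{1}$$
with $A\in\mathbb R^{m\times m}$ non-singular. We call $\lambda_j=(\lambda_{ij})_{i=1}^n\in\mathbb R^n$ the $j$-th *profile*. Our only further assumption is that no profile is zero, which means that the $C_i$ have no common null vector. After rescaling the columns of $A$, all profiles have Euclidean length $|\lambda_j|=1$.

The joint diagonaliser is unique up to scaling and permutation of columns exactly when $\lambda_j\ne\pm\lambda_k$ for all $j\ne k$ [1]. We allow such coincidences, and define the gap by
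$$\gamma=\text{the smallest non-zero number among } 1 \text{ and all } |\lambda_j\pm\lambda_k|.\tag{2}$$

Tuples $Y=(Y_1,\dots,Y_n)$ of symmetric matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, as do single matrices. Matrices multiply tuples componentwise. The $(j,k)$ entry of $Y$ is a vector $y_{jk}\in\mathbb R^n$, and $\operatorname{off}Y$ is $Y$ with its diagonal entries set to zero. For a non-singular $X$ we always write
$$Y=X^\top CX,\qquad R=\sum_{i=1}^nY_i^2-I,\qquad \delta(X)=\|\operatorname{off}Y\|+\|R\|.\tag{3}$$
Thus $\delta(X)=0$ if and only if $X$ is a joint diagonaliser scaled so that all $|y_{jj}|=1$.

The methods of [16] work on the oblique manifold $\mathcal{OB}(m)$ of non-singular matrices with unit columns. They minimise
$$f_1=\tfrac14\|\operatorname{off}Y\|^2\qquad\text{or}\qquad f_2=\tfrac12\sum_{i=1}^n\log\frac{\prod_j(Y_i)_{jj}}{\det Y_i},$$
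the latter for positive definite data. We leave the column lengths free, and use the *balancing function* and the *row functions*
$$g_0(X)=\tfrac14\big(\|Y\|^2-m\big)-\log|\det(A^\top X)|,\qquad g_j(X)=\sum_{k\ne j}|y_{jk}|^2\quad(1\le j\le m).\tag{4}$$
The unknown $A$ enters $g_0$ only through an additive constant, and $g_1+\dots+g_m=\|\operatorname{off}Y\|^2$.

Every update has the form $X\mapsto Xe^{tW}$, where $W$ is one of
$$S_{jk}=e_je_k^\top+e_ke_j^\top\quad(j\le k),\qquad K_j(v)=ve_j^\top-e_jv^\top,$$
and $v$ is a unit vector in $\operatorname{span}(e_{j+1},\dots,e_m)$. The $S_{jk}$ generate column scalings and hyperbolic rotations. The plane rotation $e^{tK_j(v)}$ maps $e_j$ to $e_j\cos t+v\sin t$, and **it leaves $g_0,\dots,g_{j-1}$ unchanged**.

Let $\partial_W$ denote differentiation along $Xe^{tW}$ at $t=0$. Then $\partial_WY=L_W(Y):=W^\top Y+YW$, and
$$\partial_Wg_0=\operatorname{tr}(WR),\qquad \partial_Wg_j=2\sum_{k\ne j}\langle y_{jk},L_W(Y)_{jk}\rangle.\tag{5}$$
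Suppose that $W$ is symmetric with eigenvalues $w_a$, and let $z_{ab}$ be the entries of $Y$ in an orthonormal eigenbasis of $W$. Then
$$\frac{d^2}{dt^2}g_0(Xe^{tW})=\sum_{a,b}(w_a+w_b)^2|z_{ab}|^2e^{2t(w_a+w_b)}\ \ge\ e^{-4|t|\|W\|}\,\|L_W(Y)\|^2.\tag{6}$$
In particular, $g_0$ is convex along such a curve.

The initial guess $X_0$ will be multiplied by a scalar so that $\|Y\|^2=m$. Since $\|\Lambda\|^2=m$, the largest singular value of $A^\top X_0$ is then at least $1$. Hence, if $\kappa$ is the spectral condition number of $A^\top X_0$,
$$g_0(X_0)\le m\log\kappa.\tag{7}$$
We call $X$ *admissible* if $g_0(X)\le m\log\kappa$, and put
$$\omega=\frac{m(1+\log\kappa)}{\gamma}\ \ge2.\tag{8}$$

We write $a\lesssim b$ if $a\le\omega^cb$ for an absolute constant $c$, and $O(b)$ for a term whose norm is $\lesssim b$. A quantity is *small* if it is at most $\omega^{-c}$ for a sufficiently large absolute constant $c$. Wherever an estimate is iterated, we fix its constant first.

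## 3. DERIVATION OF A GLOBALLY CONVERGENT METHOD FOR EXACT NOJD

Section 3.1 shows that each of $g_0,\dots,g_{m-1}$ can be decreased effectively once its predecessors are comparatively small. Section 3.2 builds a sweep on this observation, and Section 3.3 proves its convergence.

### 3.1. Analysis of the Cost Functions

#### 3.1.1. The Balancing Function

Fix a non-singular $X$. Among all $U$ with $U^\top\Lambda U=Y$ and $|\det U|=|\det(A^\top X)|$, choose one that minimises $\|\log(UU^\top)\|^2$. This is possible because the set is closed and non-empty and the function has compact sublevel sets. Write $U=e^HQ$ with $H$ symmetric and $Q$ orthogonal, and let $h=\|H\|$.

If $\lambda_j=-\lambda_k$, then $S=S_{jk}$ has trace zero and $S\Lambda+\Lambda S=0$. So $e^{tS}U$ belongs to the same set, and minimality gives
$$0=\frac{d}{dt}\big\|\log(e^{tS}e^{2H}e^{tS})\big\|^2\Big|_{t=0}=8\operatorname{tr}(SH)=16H_{jk}.$$
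Consequently,
$$\|L_H(\Lambda)\|^2=\sum_{j,k}|\lambda_j+\lambda_k|^2H_{jk}^2\ge\gamma^2h^2.$$

The convex function $\varphi(t)=g_0(A^{-\top}e^{tH})$ has $\varphi(1)=g_0(X)$. It also has $\varphi(0)=\varphi'(0)=0$, because $\sum_i\Lambda_i^2=I$. By (6), $\varphi''(t)\ge\gamma^2h^2e^{-4ht}$ for $t\ge0$. Using $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we obtain
$$\varphi'(t)\ge\frac{\gamma^2h^2t}{1+4h}\qquad(0\le t\le1).$$
Integration bounds $\varphi(1)$ from below. From above, convexity and (5) give $\varphi(1)\le\varphi'(1)=\operatorname{tr}(HQRQ^\top)\le h\|R\|$. We have proved

**Lemma 1** *For every non-singular $X$ there are a symmetric $H$ and an orthogonal $Q$ such that $Y=Q^\top e^H\Lambda e^HQ$ and, with $h=\|H\|$,*
$$\frac{\gamma^2h^2}{2+8h}\le g_0(X)\le h\|R\|.\tag{9}$$

In particular, $g_0\ge0$. Applying this to $2^{-1/4}X$ gives $\|Y\|^2\le8g_0(X)+2m$. So $\|Y\|$, $\delta$ and all $g_j$ are $\lesssim1$ at admissible points.

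If $h\ge1$, then (9) shows that $g_0$ and $\|R\|$ are both at least $\gamma^2/10$. If $h\le1$, then, with $N=Q^\top\Lambda Q$,
$$\|Y-N\|\lesssim h\lesssim\sqrt{g_0}\lesssim\|R\|.\tag{10}$$
The matrices $N_i$ commute. In both cases,
$$\sqrt{g_0}\lesssim\|R\|\qquad\text{at every admissible point.}\tag{11}$$

#### 3.1.2. The Row Functions

Fix $j$ and put $x=e_j$. For any symmetric tuple $Z$, define
$$B_i=Z_i-(Z_i)_{jj}I,\qquad T=\sum_iB_i^2,\qquad V=x^\top Tx=\sum_{k\ne j}|z_{jk}|^2,\qquad w=Tx-Vx.$$
The rotation $e^{tK_j(v)}$ changes $V$ into $x_t^\top Tx_t-\sum_i(x_t^\top B_ix_t)^2$, where $x_t=x\cos t+v\sin t$. The derivatives at $t=0$ are therefore
$$V'=2v^\top w,\qquad V''=2(v^\top Tv-V)-8\sum_i(v^\top B_ix)^2.\tag{12}$$
On tuples of norm $\lesssim1$, the quantities $(B_i)_i$, $T$, $\sqrt V$, $w$ and $V''$ are Lipschitz functions of $Z$ with constants $\lesssim1$.

First take $Z=N=Q^\top\Lambda Q$ with $Q$ orthogonal. Let $\pi_a=Q_{aj}^2$, let $\mu=\sum_a\pi_a\lambda_a$ be the $(j,j)$ entry of $N$, and let $s_a=|\lambda_a-\mu|^2$. Then $T=Q^\top\operatorname{diag}(s_a)Q$, so
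$$V=\sum_a\pi_as_a,\qquad\|w\|^2=\sum_a\pi_as_a^2-V^2.$$
Choose a profile $d_j$ nearest to $\mu$, and call an index $a$ *far* if $\lambda_a\ne d_j$. Far indices have $s_a\ge\gamma^2/4$. Hence
$$|d_j-\mu|^2\le V,\qquad \pi:=\sum_{a\text{ far}}\pi_a\le4V/\gamma^2.\tag{13}$$

Suppose that $V\le\gamma^2/16$, so that $\pi\le1/4$, and put $V_{\rm f}=\sum_{a\text{ far}}\pi_as_a$. The identity $(1-\pi)(d_j-\mu)=-\sum_{a\text{ far}}\pi_a(\lambda_a-\mu)$ and the Cauchy–Schwarz inequality give
$$V-V_{\rm f}=(1-\pi)|d_j-\mu|^2\le\frac{\pi}{1-\pi}V_{\rm f}\le V_{\rm f}.$$
Thus, for the tuple $N$,
$$V\le\gamma^2/16\quad\Longrightarrow\quad\|w\|^2\ge\tfrac14\gamma^2V_{\rm f}-V^2\ge\tfrac1{16}\gamma^2V.\tag{14}$$

For larger $V$ the gradient may vanish, and we need a direction of negative curvature. For $j<m$, choose $p>j$ with $|y_{jp}|$ maximal. If $y_{jp}\ne0$, define the *residual direction* $v_j$ by
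$$u=\frac{y_{jp}}{|y_{jp}|},\qquad r=\sum_{k>j}\langle u,y_{jk}\rangle e_k,\qquad v_j=\frac r{\|r\|}.\tag{15}$$

Now let $X$ be admissible, and put
$$\rho=\sqrt{g_j},\qquad\sigma=\sum_{l=0}^{j-1}\sqrt{g_l}+\max_{k>j}\big|\partial_{K_j(e_k)}g_j\big|.\tag{16}$$
Assume that $\rho>0$ and that $\sigma/\rho$ is small. Then $\sigma$ is small too, so (10) applies and gives $\|Y-N\|\lesssim\sigma$.

Let $Z$ be obtained from $Y$ by deleting the off-diagonal entries in rows and columns $1,\dots,j-1$. The three tuples $Y,Z,N$ are within $O(\sigma)$ of each other. For $Z$, the first $j$ components of $w$ vanish, and the others are $O(\sigma)$ by (12) and (16). So $\|w\|\lesssim\sigma$ for all three tuples.

For $N$ we have $0.9\rho\le\sqrt V\le1.1\rho$. If $\rho<\gamma/5$, then (14) gives $\|w\|\ge\gamma\rho/5$, which is impossible when $\sigma/\rho$ is small. Hence $\rho\ge\gamma/5$.

Next, $\sum_{k>j}|y_{jk}|^2\ge\rho^2-\sigma^2\ge\rho^2/2$. So $v_j$ is defined, and $\|r\|^2\ge\rho^2/(2m)$, which implies $1/\|r\|\lesssim1$. We work with $Z$ and set $B=\sum_iu_iB_i$, so that $Bx=r$. The commutator $TB-BT$ vanishes for $N$, and is therefore $O(\sigma)$ for $Z$. It follows that
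$$r^\top(T-VI)r=r^\top Bw+r^\top(TB-BT)x=O(\sigma),$$
while
$$\sum_i(v_j^\top B_ix)^2\ge(v_j^\top Bx)^2=\|r\|^2.$$
By (12), $V''\le-4\rho^2/m+O(\sigma)$ in the direction $v_j$. This holds for $Z$, and hence also for $Y$. Since $\rho\ge\gamma/5$ and $\sigma$ is small, we arrive at

**Lemma 2** *There is an absolute constant $c_0$ with the following property. Let $X$ be admissible and $1\le j<m$, and suppose that the quantities (16) satisfy $\rho>0$ and $\sigma\le\omega^{-c_0}\rho$. Then $\rho\ge\gamma/5$, the direction $v_j$ is defined, and*
$$\frac{d^2}{dt^2}g_j\big(Xe^{tK_j(v_j)}\big)\Big|_{t=0}\le-\frac{\rho^2}m.$$

#### 3.1.3. Points with a Small Residual

Suppose that $\delta=\delta(X)$ is small. Then (10) applies, so $h$, $\sqrt{g_0}$, $\|Y-N\|$ and $\|\operatorname{off}N\|$ are all $\lesssim\delta$. For each $j$ choose $d_j$ as in (13), and let $D$ be the diagonal tuple with entries $d_1,\dots,d_m$. The first inequality in (13) gives $\|Y-D\|\lesssim\delta$.

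Let $q_j$ be the $j$-th column of $Q$ with its far coordinates set to zero. Then $\Lambda_iq_j=(d_j)_iq_j$. By the second inequality in (13), the $j$-th column of $e^HQ$ equals $q_j+r_j$ with $\|r_j\|\lesssim\delta$. Therefore
$$y_{jk}=\langle q_j,q_k+r_k\rangle\,d_j+\langle r_j,q_k\rangle\,d_k+r_j^\top\Lambda r_k,$$
and the last term is $O(\delta^2)$. This yields

**Lemma 3** *If $\delta=\delta(X)$ is small, then $g_0(X)\lesssim\delta^2$, and there is a diagonal tuple $D$, whose entries $d_j$ are profiles, such that*
$$\|Y-D\|\lesssim\delta,\qquad\operatorname{dist}\big(y_{jk},\operatorname{span}\{d_j,d_k\}\big)\lesssim\delta^2\quad\text{for all }j,k.$$

### 3.2. The Jacobi-type Algorithm

For a cost $g$, a generator $W$ and a parameter $\tau>0$, the *damped step* $(g,W)$ is
$$X\leftarrow Xe^{tW},\qquad t\in\operatorname*{argmin}_{t\in\mathbb R}\ \big\{g(Xe^{tW})+\tau t^2\big\}.\tag{17}$$
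A minimiser exists because our costs are continuous and non-negative. Ties, here and below, may be broken arbitrarily.

> **Algorithm 1** *Row-wise Jacobi-type NoJD method*
>
> **Step 1.** Multiply the non-singular initial guess $X_0$ by a scalar so that $\|X_0^\top CX_0\|^2=m$. Set $s=0$.
>
> **Step 2.** Set $X=X_s$ and $\tau=\delta(X_s)$. If $\tau>0$, perform the following sweep.
>
> - *Stage $0$.* For all $j\le k$, take the damped step $(g_0,S_{jk})$.
> - *Stage $j$, for $j=1,\dots,m-1$ in turn.* For all $k>j$, take the damped step $(g_j,K_j(e_k))$. Then compute $v_j$ from (15) and, if it is defined, take the *residual step*
> $$X\leftarrow Xe^{tK_j(v_j)},\qquad t\in\operatorname*{argmin}_{|t|\le\sqrt{g_j(X)}}\ g_j\big(Xe^{tK_j(v_j)}\big).$$
>
> **Step 3.** Set $X_{s+1}=X$, increase $s$ by one and return to Step 2.

The damped steps within one stage may be taken in any order. A sweep has at most $2m^2$ steps. No step increases $g_0$, so all iterates are admissible by (7). The curves $Xe^{tW}$ that join consecutive iterates are admissible too, because $g_0$ is convex or constant along them.

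### 3.3. Convergence Analysis

We write $\delta_s=\delta(X_s)$. If a damped step leads from $X$ to $X^+$, then (17) implies
$$\tau t^2\le g(X)-g(X^+),\qquad\partial_Wg(X^+)=-2\tau t.\tag{18}$$

#### 3.3.1. The Quadratic Phase

Consider a sweep for which $\tau=\delta=\delta_s$ is positive and small. Take $D$ from Lemma 3 at the start of the sweep, keep it fixed, and write $\Delta=Y-D$ for the current $Y$. Fix a bound $\eta$ for the initial value of $\|\Delta\|$, with $\delta\le\eta\lesssim\delta$.

We first study one step that starts with $\|\Delta\|\le2\eta$. Let $W$ be its generator and $L=L_W(D)$. For $|t|\le1$, the new deviation is
$$\Delta^+=\Delta+tL+O\big(|t|\delta+t^2\|L\|\big).\tag{19}$$

*Damped steps.* Here $L$ is supported on the positions $(j,k)$ and $(k,j)$. Its entry there is $4d_j$ for $S_{jj}$, is $d_j+d_k$ for $S_{jk}$ with $j<k$, and is $d_k-d_j$ for $K_j(e_k)$. So either $L=0$ or $\gamma\le\|L\|\le4$.

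The cost before the step is $\lesssim\delta^2$. For $g_0$ this follows from Lemma 3 and monotonicity, and for $g_j$ from $g_j\le\|\Delta\|^2$. By (18), $t^2\lesssim\delta$, so (19) applies. Since $\sum_iD_i^2=I$, equations (5) and (18) give, for each kind of damped step,
$$-2\delta t=\langle\Delta^+,L\rangle+O(\|\Delta^+\|^2).\tag{20}$$

If $L=0$, then $\|\Delta^+\|\lesssim\delta$ by (19), and so $|t|\lesssim\delta$ by (20). If $L\ne0$, then (19) and (20) give
$$t\|L\|^2+\langle\Delta,L\rangle=O(\delta^2+t^2).$$
As $t^2\lesssim\delta$, this first shows $|t|\lesssim\delta$, and then $t=-\langle\Delta,L\rangle/\|L\|^2+O(\delta^2)$. In both cases,
$$|t|\lesssim\delta,\qquad\Delta^+=\Delta-\Pi_L\Delta+O(\delta^2),\tag{21}$$
where $\Pi_L$ is the orthogonal projection onto $\operatorname{span}\{L\}$.

*Residual steps.* In stage $j$ we have $|t|\le\sqrt{g_j}\le2\eta$, and $L$ is supported on the off-diagonal positions of row and column $j$. The norm of $\Delta$ on these positions is $\sqrt{2g_j}$, which does not increase. Elsewhere $\Delta$ changes by $O(\delta^2)$, by (19).

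*The whole sweep.* Fix $\beta\lesssim\delta^2$ that bounds the two $O(\delta^2)$ errors just obtained and the distances in Lemma 3. Each step increases $\|\Delta\|$ by at most $\beta$. For small $\delta$ we have $2m^2\beta\le\eta$, so by induction $\|\Delta\|\le2\eta$ holds throughout the sweep.

Follow an entry $\Delta_{jk}$ with $j\le k$ up to the end of the damped steps of stage $j$, or to the end of the sweep if $j=m$. Apart from an error of at most $\beta$ per step, it is changed only by the projections in (21) that belong to its own position. For $j<k$ these remove its components along $d_j+d_k$ and $d_k-d_j$. The two vectors are orthogonal and span $\operatorname{span}\{d_j,d_k\}$. For $j=k$ the component along $d_j$ is removed. Lemma 3 therefore shows that, at this time,
$$|\Delta_{jk}|\le\beta':=(2m^2+1)\beta.$$

Let $\nu_j$ be the norm of $\Delta$ on the union of rows and columns $1,\dots,j$ at the end of stage $j$, with $\nu_0=0$. The rotations of stage $j$ preserve the norm on rows and columns $1,\dots,j-1$. Hence $\nu_j\le\nu_{j-1}+2m\beta'+\beta$. At the end of the sweep,
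$$\|\Delta\|\le\nu_{m-1}+\beta'\le3m^2\beta'\lesssim\delta^2.$$
Finally $\delta_{s+1}\lesssim\|\Delta\|$, again because $\sum_iD_i^2=I$. We conclude

**Lemma 4** *If $\delta_s$ is small, then $\delta_{s+1}\lesssim\delta_s^2$, and every step of the sweep has length $|t|\lesssim\delta_s$.*

We now fix $\delta_*=\omega^{-c_1}\le1/2$, with $c_1$ a sufficiently large absolute constant, so that
$$\delta_s\le\delta_*\quad\Longrightarrow\quad\delta_{s+1}\le\frac{\delta_s^2}{2\delta_*}.\tag{22}$$

#### 3.3.2. The Global Phase

Consider a sweep with $\delta_s>\delta_*$, so that $\tau\lesssim1$ and $1/\tau\lesssim1$. For $0\le j<m$, let $a_j$ and $a_j'$ be the values of $\sqrt{g_j}$ at the beginning and at the end of stage $j$. Put $b_j=(a_j^2-a_j'^2)^{1/2}$.

By (18), the lengths of the damped steps of stage $j$ sum to $O(b_j)$. Along a step, $Y$ moves with speed $\|L_W(Y)\|\le4\|Y\|\lesssim1$. So these steps move $Y$ by $O(b_j)$ in total. The residual step has length at most $a_j$. Hence
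$$\text{stage }j\text{ moves }Y\text{ by }O(a_j).\tag{23}$$

Immediately after a damped step with generator $W$, (18) gives $|\partial_Wg_j|\lesssim b_j$. By (5), this derivative is a Lipschitz function of $Y$ with constant $\lesssim1$. Thus, for all generators $W$ of the damped steps of stage $j$,
$$|\partial_Wg_j|\lesssim b_j\quad\text{before the first and after the last of these steps.}\tag{24}$$

We claim that
$$a_j\lesssim b_j+\sum_{l<j}a_l\qquad(0\le j<m).\tag{25}$$
For $j=0$, (5) and (24) give $\|R\|\lesssim b_0$ at $X_s$, and the claim follows from (11).

For $j\ge1$, evaluate $\rho$ and $\sigma$ of (16) after the last damped step of stage $j$. Then $a_j\le\rho+b_j$. At this point $g_l\le a_l^2$ for $l<j$, because stage $l$ does not increase $g_l$ and later stages preserve it. With (24) we get $\sigma\lesssim b_j+\sum_{l<j}a_l$. This proves (25) if $\rho\le\omega^{c_0}\sigma$.

Otherwise Lemma 2 applies. The function $\psi(t)=g_j(Xe^{tK_j(v_j)})$ is a trigonometric polynomial of degree at most four with values in $[0,\|Y\|^2]$, so $|\psi'''|\lesssim1$. Therefore
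$$\min\{\psi(t),\psi(-t)\}\le\psi(0)-\frac{\rho^2t^2}{2m}+O(|t|^3).$$
Take $t=\omega^{-c}$ with a sufficiently large absolute $c$. Since $\rho\ge\gamma/5$, both $\pm t$ are allowed in the residual step, and one of them decreases $g_j$ by at least $\rho^2t^2/(4m)$. So $\rho\lesssim b_j$, which completes the proof of (25).

Let $P_0\ge1$, with $P_0\lesssim1$, be a constant for (25), and set $\alpha=1/(8P_0^2)$. Either $a_j\le2P_0\sum_{l<j}a_l$ or $b_j\ge a_j/(2P_0)$. In both cases,
$$a_j'\le(1-\alpha)a_j+2P_0\sum_{l<j}a_l.$$

Suppose that also $\delta_{s+1}>\delta_*$, and indicate the sweep by an argument. Between two consecutive executions of stage $j$, the value $g_j$ is changed only by stages $0,\dots,j-1$ of sweep $s+1$. For $j\ge1$, the function $\sqrt{g_j}$ is $1$-Lipschitz in $Y$. So (23) yields a constant $P$ with $1\le P\lesssim1$ such that
$$a_j(s+1)\le(1-\alpha)a_j(s)+P\sum_{l<j}\big(a_l(s)+a_l(s+1)\big).\tag{26}$$

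This system is triangular, so the coupling between the stages can be absorbed by weights. Put
$$\xi=\frac\alpha{8P},\qquad\Psi_s=\sum_{j=0}^{m-1}\xi^ja_j(s).$$
Since $\sum_{j>l}\xi^j\le2\xi^{l+1}$, summing (26) gives $\Psi_{s+1}\le(1-\alpha)\Psi_s+\frac\alpha4(\Psi_s+\Psi_{s+1})$. Hence
$$\Psi_{s+1}\le(1-\alpha/2)\Psi_s.$$

At $X_s$ we have $\|R\|\lesssim a_0(s)$ and, by (23), $\sqrt{g_j}\lesssim\sum_{l\le j}a_l(s)$ for $1\le j<m$. Moreover, $\|\operatorname{off}Y\|^2\le2(g_1+\dots+g_{m-1})$. Thus $\delta_s\lesssim\xi^{-m}\Psi_s$. As $\Psi_0\lesssim1$, it follows that, as long as $\delta_0,\dots,\delta_s$ all exceed $\delta_*$,
$$\delta_*<\delta_s\lesssim\xi^{-m}(1-\alpha/2)^s.$$
Taking logarithms bounds $s$ by an absolute constant times $\alpha^{-1}m\log\omega$. We conclude

**Lemma 5** *There is an index $s_0\lesssim1$ with $\delta_{s_0}\le\delta_*$.*

#### 3.3.3. The Main Result

By (22), $\delta_{s_0+r}\le2\delta_*2^{-2^r}$ for all $r\ge0$, and $\delta_s$ at least halves in every sweep from $s_0$ on. By Lemma 4, for $s\ge s_0$ the lengths of all steps taken after $X_s$ sum to $O(\delta_s)$. This sum is at most $1$ because $c_1$ is large.

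The product of the factors $e^{tW}$ therefore converges, and its determinant $\exp(\sum t\operatorname{tr}W)$ is non-zero. So $X_s$ tends to a non-singular $X_*$ with $\delta(X_*)=0$, and $E_s=X_*^{-1}X_s-I$ satisfies $\|E_s\|\lesssim\delta_s$. Conversely,
$$X_s^\top CX_s=(I+E_s)^\top(X_*^\top CX_*)(I+E_s)$$
shows that $\delta_s\lesssim\|E_s\|$. Together with Lemma 4, this gives $\|E_{s+1}\|\lesssim\|E_s\|^2$. We have proved

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $C_1,\dots,C_n$ have the form (1) and no common null vector, let $X_0$ be any non-singular matrix, and let $\omega=m(1+\log\kappa)/\gamma$. Then, in exact arithmetic, the iterates of Algorithm 1 satisfy the following.*

*(i) $X_s$ converges to a non-singular matrix $X_*$, and all $X_*^\top C_iX_*$ are diagonal.*

*(ii) There is an index $s_0\le\omega^c$ such that $\delta(X_{s_0+r})\le2^{-2^r}$ for all $r\ge0$. In particular, for $0<\varepsilon\le1/2$, at most $\omega^c+\lceil\log_2\log_2(1/\varepsilon)\rceil$ sweeps are needed to reach $\delta\le\varepsilon$.*

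*(iii) For all $s\ge s_0$,*
$$\|X_*^{-1}X_s-I\|\le\omega^c\,\delta(X_s),\qquad\|X_*^{-1}X_{s+1}-I\|\le\omega^c\,\|X_*^{-1}X_s-I\|^2.$$

Normalising the columns is a smooth map. The normalised iterates thus converge to a joint diagonaliser in $\mathcal{OB}(m)$, with errors at most a constant multiple of those in (iii). The algorithm does not use $A$, $\gamma$ or $\kappa$.

Each subproblem is one-dimensional. In stage $0$ it is strictly convex, and in the other stages its cost is a trigonometric polynomial of degree at most four, plus the damping term where present. Forming the subproblem and updating $Y$ takes of the order of $nm$ operations for a damped step and $nm^2$ for a residual step. A sweep therefore needs of the order of $nm^3$ operations, as in [16], together with at most $2m^2$ scalar minimisations.

## 4. AN EXAMPLE OF STAGNATION

Jacobi methods for simultaneous diagonalisation are known to be able to stagnate, see [2] for the unitary case. The following example can be checked by hand. It covers both methods of [16], and it also explains the need for the residual step.

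Let $m=n=128$ and $C_i=I+e_ie_i^\top$. These matrices are positive definite, and their joint diagonaliser is unique. Let $M_7$ be Huang's signed adjacency matrix of the $7$-cube [8], defined by
$$M_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad M_{r+1}=\begin{bmatrix}M_r&I\\I&-M_r\end{bmatrix}.$$
Since $M_7^2=7I$, the matrix $X=M_7/\sqrt7$ is orthogonal. It is not a joint diagonaliser. Each column has seven non-zero entries, equal to $\pm1/\sqrt7$. The supports of two columns share $o\in\{0,2\}$ rows, and if $o=2$, orthogonality makes the two products of entries opposite.

A step of [16] replaces two columns $x_j,x_k$ by linearly independent vectors
$$u=x_j\cos\theta+x_k\sin\theta,\qquad u'=x_j\sin\theta'+x_k\cos\theta',\qquad|\theta|,|\theta'|<\pi/2,$$
chosen to minimise $f_1$ or $f_2$. On the union of the two supports, $7u_i^2$ takes each of the values $\cos^2\theta$ and $\sin^2\theta$ exactly $7-o$ times, and each of the values $1\pm\sin2\theta$ exactly $o/2$ times. Put $z=\cos^2\theta\sin^2\theta\in[0,1/4]$.

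*The log-likelihood function.* Up to a constant, $2f_2$ equals
$$\sum_i\log(1+u_i^2)+\sum_i\log(1+u_i'^2)-m\log\big(1-\langle u,u'\rangle^2\big).$$
Up to a constant, the first sum is $(7-o)\log(56+z)+\frac o2\log(64-4z)$, which is strictly increasing in $z$. The second sum behaves in the same way. The last term is non-negative and vanishes at $\theta=\theta'=0$. Hence this point is the only minimiser.

*The off-norm function.* For any matrix with columns $x_a$,
$$4f_1=\sum_{a\ne b}\Big[(m+2)\langle x_a,x_b\rangle^2+\sum_ix_{ia}^2x_{ib}^2\Big].$$
The vector $u$ is orthogonal to the unchanged columns. Its pairs with them contribute twice $\sum_iu_i^2(1-x_{ij}^2-x_{ik}^2)=1-(7+o)/49$, which is constant. The same holds for $u'$. With $p=\cos\theta\sin\theta'$ and $q=\sin\theta\cos\theta'$, the remaining pair satisfies
$$49\sum_iu_i^2u_i'^2=(7-o)(p^2+q^2)+o(1+4pq)\ge o+(7-3o)(p^2+q^2).$$
Since $7-3o>0$, the only minimiser is again $\theta=\theta'=0$.

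*Algorithm 1 without residual steps.* As $\sum_iC_i^2=(m+3)I$, the initial scaling gives $R=0$, and stage $0$ does nothing. In the rotation $(j,k)$, the cost $g_j$ is a positive multiple of $1-\sum_iu_i^4$, where
$$49\sum_iu_i^4=7-2(7-3o)z.$$
So every damped step has $t=0$. Altogether, we obtain

**Proposition 1** *For $m=n=128$ there is a positive definite exact NoJD problem with a unique joint diagonaliser, and a point $X\in\mathcal{OB}(m)$ that is not a diagonaliser, such that every step of the methods of [16], for $f_1$ or $f_2$, leaves $X$ fixed. After the initial scaling, the same holds for Algorithm 1 with its residual steps omitted.*

By Theorem 1, the complete algorithm converges to a joint diagonaliser from this point as well. The theorem concerns exact data and exact scalar minimisation, and makes no claim about noise or rounding errors. We have not optimised the exponent $c$, and we leave open whether the dependence on $\gamma$ can be removed.

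## 5. REFERENCES

[1] B. Afsari, "Sensitivity analysis for the problem of matrix joint diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[2] A. Bunse-Gerstner, R. Byers, and V. Mehrmann, "Numerical methods for simultaneous diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[3] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, "Towards a theory of non-commutative optimization: geodesic 1st and 2nd order methods for moment maps and polytopes," in *Proceedings of FOCS 2019*.

[4] P. J. Eberlein, "A Jacobi-like method for the automatic computation of eigenvalues and eigenvectors of an arbitrary matrix," *J. SIAM*, vol. 10, 1962.

[5] J. Fan and Y. Yuan, "On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption," *Computing*, vol. 74, 2005.

[6] V. Hari, "Globally convergent Jacobi methods for positive definite matrix pairs," *Numer. Algorithms*, vol. 79, 2018.

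[7] H. He and D. Kressner, "A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence," arXiv:2402.16557, 2024.

[8] H. Huang, "Induced subgraphs of hypercubes and a proof of the sensitivity conjecture," *Ann. of Math.*, vol. 190, 2019.

[9] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Mathematics, vol. 732, 1979.

[10] M. Kleinsteuber and H. Shen, "Block-Jacobi methods with Newton-steps and non-unitary joint matrix diagonalization," in *Proceedings of GSI 2015*.

[11] T. H. Le and T. N. Nguyen, "Simultaneous diagonalization via congruence of Hermitian matrices: some equivalent conditions and a numerical solution," arXiv:2007.14034, 2020.

[12] B. Li, J. Lu, and Z. Yu, "Vector-wise joint diagonalization of almost commuting matrices," arXiv:2205.15519, 2022.

[13] J. Li, K. Usevich, and P. Comon, "Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

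[14] J. Li, K. Usevich, and P. Comon, "Convergence of gradient-based block coordinate descent algorithms for nonorthogonal joint approximate diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[15] D. T. Pham, "Joint approximate diagonalization of positive definite Hermitian matrices," *SIAM J. Matrix Anal. Appl.*, vol. 22, 2001.

[16] H. Shen and K. Hüper, "Block Jacobi-type methods for non-orthogonal joint diagonalisation," in *Proceedings of ICASSP 2009*.

[17] A. Souloumiac, "Nonorthogonal joint diagonalization by combining Givens and hyperbolic rotations," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[18] K. Veselić, "A global Jacobi method for a symmetric indefinite problem $Sx=\lambda Tx$," *Comput. Methods Appl. Mech. Engrg.*, vol. 38, 1983.

[19] K. Veselić, "A Jacobi eigenreduction algorithm for definite matrix pairs," *Numer. Math.*, vol. 64, 1993.
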